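\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sn}{\sqrt n}
\newcommand{\RV}{\mathrm{RV}}

\title{Conditioned Renewal Limits:\\ A Short Proof of the Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a renewal process conditioned on having $n$ arrivals in a fixed interval. Its inter-arrival distribution $F$ is fixed, with $F(0)=0$ and $F(x)>0$ for $x>0$. Honnappa, Jain and Ward stated a functional strong law, and a functional central limit theorem with a standard Brownian bridge limit, for all such $F$ with a density and a finite mean. Both statements are false in that generality. We give a short proof that both hold, with the bridge multiplied by $\alpha^{-1/2}$, when $F$ is regularly varying at zero with index $\alpha\in(0,\infty)$. The proof resamples a fixed number of inter-arrival times, and it also gives the weak law without regular variation. A separate argument shows that regular variation is necessary for a nondegenerate bridge limit under the same scaling. Thus the original theorem is true exactly when $F$ is regularly varying at zero with index one, and the short proof covers every such $F$.
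\end{abstract}

\noindent\emph{Keywords:} conditioned renewal process; exchangeability; regular variation; Brownian bridge; transitory queues.

\noindent\emph{Mathematics Subject Classification:} Primary 60F17, 60K05; Secondary 60G09, 60K25.

\section{Introduction}

The aim of this paper is a simple proof of the functional strong law of large numbers (FSLLN) and the functional central limit theorem (FCLT) for a renewal process $A$ conditioned on the event $\cA_n=\{A(T)=n\}$. The horizon $T$ and the inter-arrival distribution function $F$ are fixed, and $n\to\infty$. Throughout, we assume that
\begin{equation}\label{eq:standing}
F(0)=0\quad\text{and}\quad F(x)>0\ \text{ for all }x>0 .
\end{equation}
Without the second condition, $\cA_n$ has probability zero for large $n$.

The main theorem of Honnappa, Jain and Ward \cite[Theorem 4.1]{HJW17} concerns independent copies $A_n$ of the conditioned processes. For $F$ with a density and a finite mean, it asserts that, uniformly on $[0,T]$,
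\begin{equation}\label{eq:claim}
\frac{A_n(t)}{n}\to\frac tT\ \text{ a.s.}
\qquad\text{and}\qquad
\sn\Big(\frac{A_n(t)}{n}-\frac tT\Big)\Rightarrow -W^0(t/T),
\end{equation}
where $W^0$ is a standard Brownian bridge on $[0,1]$. \emph{As stated, this theorem is false.} Erlang inter-arrival times contradict the FCLT (Proposition~\ref{prop:erlang}), and a lacunary density contradicts the FSLLN (Proposition~\ref{prop:lacunary}). One faulty step is \cite[Proposition 4.2(iii)]{HJW17}, where a sum of squares that is at most $2T^2/n$ is claimed to converge to one.

The conditioning makes the inter-arrival times small, so the missing hypothesis concerns $F$ near zero. For $\alpha\in(0,\infty)$, write $F\in\RV_\alpha$ if
\begin{equation}\label{eq:rv}
\lim_{u\downarrow0}\frac{F(ux)}{F(u)}=x^\alpha\quad\text{for all }x>0 .
\end{equation}
For example, $F\in\RV_1$ if $F$ has a density with a finite positive limit at zero. Gamma and Weibull laws of shape $\alpha$ belong to $\RV_\alpha$.

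Our main result, Theorem~\ref{thm:main}, proves \eqref{eq:claim} for $F\in\RV_\alpha$, with $\alpha^{-1/2}W^0$ in place of $W^0$. No density or moment is needed. It also proves the law of large numbers in probability under \eqref{eq:standing} alone. Theorem~\ref{thm:converse} is the converse of the FCLT. Consequently, the two assertions in \eqref{eq:claim} hold together if and only if $F\in\RV_1$, and Theorem~\ref{thm:main} contains every true instance of the original theorem. We do not characterize the distributions for which the FSLLN alone holds.

The proof rests on one observation. Freeze all but $k$ of the inter-arrival times. The remaining $k$ are then i.i.d.\ variables conditioned to fit into the time $U$ left over, and $U$ is small. By \eqref{eq:rv}, their mixed moments of degree $k$ are asymptotically proportional to those of independent gamma variables. The constant of proportionality is determined by the fact that the $n$ inter-arrival times nearly fill the horizon. Moments of degrees two and four then give both limit theorems, through classical facts about exchangeable variables. This argument, which is all in Section~\ref{sec:renewal}, replaces the intensity time change and the two martingale constructions of \cite{HJW17}. It needs no exponential tilting, no local limit theorem and no asymptotic formula for $\PP(\cA_n)$.

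Section~\ref{sec:sharp} proves sharpness and is not used in the proof of Theorem~\ref{thm:main}. Section~\ref{sec:workload} corrects the workload approximation of \cite{HJW17}.

\paragraph{Existing Literature}
The closest work is \cite{HJW17} and its precursor \cite{HJW14}; we know of no other treatment of \eqref{eq:claim}. We keep their outer plan, which is to apply Billingsley's theorem on exchangeable variables \cite[Theorem 24.2]{Bi68} to the partial sums and then invert. That theorem says nothing about conditioning. The difficulty is to verify its hypotheses, and this is done here from first principles.

Bridge limits for conditioned sums go back to Liggett \cite{Li68}, where the conditioning is on the scale of the ordinary fluctuations. Diaconis and Freedman \cite{DF87} show that a few coordinates of a uniform point in a high-dimensional simplex are nearly independent exponentials, which corresponds to the Poisson case of Lemma~\ref{lem:key}(ii). Damron, Hanson, Harper and Lam \cite[Lemma 3.1]{DHHL} use resampling to bound the law of one nonnegative summand, given that the sum stays below a constant. Lemma~\ref{lem:key}(i) is in the same spirit. Gamma limits of exponentially tilted laws are studied by Balkema, Kl\"uppelberg and Resnick \cite{BKR99}. Our converse uses such tilts, through Cram\'er's classical change of measure, together with a criterion of Kallenberg \cite{Ka73}.

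\section{Notation}

Rescaling time preserves \eqref{eq:standing} and \eqref{eq:rv}, so we take $T=1$. Let $\xi_1,\xi_2,\ldots$ be i.i.d.\ with distribution $F$ under $\PP$. Put $S_j=\xi_1+\dots+\xi_j$ and $A(t)=\max\{j\ge0:S_j\le t\}$, so that $\cA_n=\{S_n\le1<S_{n+1}\}$. For $t\in[0,1]$, define
\begin{gather*}
\bar A_n(t)=\frac{A(t)\wedge n}{n},\qquad
X_n(t)=\sum_{i\le nt}\Big(\xi_i-\frac1n\Big),\\
R_n=1-S_n,\qquad M_n=\max(\xi_1,\dots,\xi_n,R_n),\qquad V_n=\sum_{i\le n}\xi_i^2 .
\end{gather*}
All of these are functions of $\xi_1,\dots,\xi_n$. We write $\id$ for the identity map of $[0,1]$ and $\|\cdot\|$ for the uniform norm. Weak convergence of c\`adl\`ag processes is denoted by $\Rightarrow$. All our limits are continuous, so the uniform and Skorokhod topologies give the same notion.

We use three standard facts.
\begin{enumerate}
\item[(F1)] \emph{Sampling} \cite[Theorem 4]{Ho63}. The expectation of a continuous convex function of the sum of $j$ draws from a finite population is no larger without replacement than with replacement.

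\item[(F2)] \emph{Exchangeable sums} \cite[Theorem 24.2]{Bi68}. Let $(x_{n1},\dots,x_{nn})$ be exchangeable for each $n$, and let $\sigma>0$. If
\begin{equation}\label{eq:exch}
\sum_i x_{ni}\to0,\qquad \max_i|x_{ni}|\to0,\qquad \sum_i x_{ni}^2\to\sigma^2
\end{equation}
in probability, then $\sum_{i\le n\cdot}x_{ni}\Rightarrow\sigma W^0$.

\item[(F3)] \emph{Time change} \cite[Section 17]{Bi68}. Let $Z_n\Rightarrow Z$ with $Z$ continuous. If $\tau_n:[0,1]\to[0,1]$ are random nondecreasing c\`adl\`ag maps and $\|\tau_n-\id\|\to0$ in probability, then $Z_n\circ\tau_n\Rightarrow Z$.
\end{enumerate}

\section{The Conditioned Erlang Model}

An explicit example shows that the limiting variance depends on $F$.

\begin{proposition}\label{prop:erlang}
Let $F$ be the law of a sum of $r$ independent unit exponentials, and fix $t\in(0,1)$. Conditioned on $\cA_n$, the variable $\sn(\bar A_n(t)-t)$ converges in law to a centered normal variable with variance $t(1-t)/r$. In particular, the FCLT in \eqref{eq:claim} fails for $r\ge2$.
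\end{proposition}

\begin{proof}
We may take $A=\lfloor\Pi/r\rfloor$ for a unit rate Poisson process $\Pi$. Then $\cA_n$ is the union of the events $\{\Pi(1)=l\}$ with $rn\le l<rn+r$. Given any one of them, $\Pi(t)$ is binomial with parameters $(l,t)$, and
\[
\sn(\bar A_n(t)-t)=\frac{\Pi(t)-lt}{r\sn}+O(n^{-1/2}).
\]
The de Moivre--Laplace theorem finishes the proof.
\end{proof}

\section{Conditioned Renewal Model}\label{sec:renewal}

We first simplify the conditioning. Let $\QQ_n=\PP(\,\cdot\mid S_n\le1)$, with expectation $\EE_n$, and let $\PP_n=\PP(\,\cdot\mid\cA_n)$. Both conditioning events are symmetric in $\xi_1,\dots,\xi_n$, so these variables are exchangeable under either measure.

\begin{lemma}\label{lem:cond}
We have $\QQ_n(\cA_n)\ge1-2F(2/n)$. Hence $\PP_n$ is well defined and $\PP_n\le2\QQ_n$ for large $n$, and the total variation distance between $\PP_n$ and $\QQ_n$ tends to zero.
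\end{lemma}

\begin{proof}
Exchangeability gives $\EE_{n+1}\xi_{n+1}\le1/n$, so $\QQ_{n+1}(\xi_{n+1}\le2/n)\ge1/2$ by Markov's inequality. Therefore
\[
\tfrac12\PP(S_{n+1}\le1)\le\PP(S_n\le1,\ \xi_{n+1}\le2/n)=F(2/n)\,\PP(S_n\le1).
\]
This is the first claim. The others follow because $F(2/n)\to0$ and $\PP_n=\QQ_n(\,\cdot\mid\cA_n)$.
\end{proof}

\subsection{A Product Sample Space}

As in \cite{HJW17}, almost sure statements refer to the product $\bar\PP$ of the measures $\PP_n$, taken over all $n$ for which they are defined. The process $\bar A_n$ is read from the $n$th factor. By Lemma~\ref{lem:cond}, limits in law or in probability are the same under $\bar\PP$ as under $\QQ_n$. Moreover, events with summable $\QQ_n$-probabilities occur only finitely often, $\bar\PP$-a.s. We may therefore work with $\QQ_n$.

\subsection{Asymptotics of the Conditioned Process}

For $k<n$, the time left over for the first $k$ inter-arrival times is
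\[
U_{n,k}=1-(\xi_{k+1}+\dots+\xi_n)=\xi_1+\dots+\xi_k+R_n .
\]
When $F\in\RV_\alpha$, let $\gamma_1,\gamma_2,\ldots$ be i.i.d.\ with density proportional to $x^{\alpha-1}e^{-\alpha x}$ on $(0,\infty)$. Thus $\EE\gamma_1=1$ and $\EE\gamma_1^2=1+1/\alpha$.

\begin{lemma}[Resampling]\label{lem:key}
Fix $k\ge1$.

\noindent (i) For every $\eps>0$, $\QQ_n(U_{n,k}>\eps)=o(n^{-k})$ and $\QQ_n(M_n>\eps)\to0$.

\noindent (ii) If $F\in\RV_\alpha$, then $\EE_nU_{n,k}^k=O(n^{-k})$, and every monomial $g(x_1,\dots,x_k)$ of total degree $k$ satisfies
\[
n^k\,\EE_n g(\xi_1,\dots,\xi_k)\to\EE g(\gamma_1,\dots,\gamma_k).
\]
\end{lemma}

For $F\in\RV_\alpha$, exchangeability and the cases $k=2,4$ give
\begin{equation}\label{eq:moments}
\begin{aligned}
\EE_nM_n^4&\le(n+1)\,\EE_nU_{n,4}^4=O(n^{-3}),\\
\EE_n[nV_n]&=n^2\,\EE_n\xi_1^2\to1+1/\alpha,\\
\EE_n[(nV_n)^2]&=n^3\,\EE_n\xi_1^4+n^3(n-1)\,\EE_n[\xi_1^2\xi_2^2]\to(1+1/\alpha)^2 .
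\end{aligned}
\end{equation}
These estimates yield the limit theorems for the partial sums.

\begin{proposition}[Partial Sum Law of Large Numbers]\label{prop:lln}
For every $\eps>0$, $\QQ_n(\|X_n\|+M_n>\eps)\to0$. If $F\in\RV_\alpha$, this probability is $O(n^{-2})$.
\end{proposition}

\begin{proposition}[Partial Sum FCLT]\label{prop:clt}
If $F\in\RV_\alpha$, then under $\QQ_n$ we have $\sn M_n\to0$ in probability and $\sn X_n\Rightarrow\alpha^{-1/2}W^0$.
\end{proposition}

The main result follows by inversion.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:standing}.

\noindent (i) $\|\bar A_n-\id\|\to0$ in $\bar\PP$-probability. If $F\in\RV_\alpha$ for some $\alpha\in(0,\infty)$, the convergence holds $\bar\PP$-a.s.

\noindent (ii) If $F\in\RV_\alpha$ with $\alpha\in(0,\infty)$, then $\sn(\bar A_n-\id)\Rightarrow-\alpha^{-1/2}W^0$ under $\bar\PP$.
\end{theorem}

\begin{proof}
Suppose $S_n\le1$, and let $j=n\bar A_n(t)$. Then $\bar A_n(t)-t+X_n(j/n)=S_j-t$, which lies in $[-M_n,0]$. Hence
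\[
\|\bar A_n-\id+X_n\circ\bar A_n\|\le M_n .
\]
Part (i) now follows from Proposition~\ref{prop:lln}, Lemma~\ref{lem:cond} and the Borel--Cantelli lemma. For part (ii), multiply the display by $\sn$ and apply Proposition~\ref{prop:clt} and (F3) with $\tau_n=\bar A_n$.
\end{proof}

It remains to prove the resampling lemma and the two propositions.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Abbreviate $U=U_{n,k}$, $\xi=(\xi_1,\dots,\xi_k)$ and $\gamma=(\gamma_1,\dots,\gamma_k)$. Under $\QQ_n$ we have $0<U\le1$. Given $\xi_{k+1},\dots,\xi_n$, the vector $\xi$ is an i.i.d.\ sample from $F$ conditioned to have sum at most $U$. Thus
\begin{equation}\label{eq:resample}
\EE_ng(\xi)=\EE_n\bar g(U),\qquad\text{where }\ \bar g(u)=\EE[g(\xi)\mid S_k\le u].
\end{equation}
Let $p(x)=x_1\cdots x_k$. Expanding $S_n^k$ and keeping the terms with distinct indices gives
\begin{equation}\label{eq:product}
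n(n-1)\cdots(n-k+1)\,\EE_np(\xi)\le\EE_nS_n^k\le1 .
\end{equation}

\noindent(i) For $u>\eps$ we have $\bar p(u)\ge\EE[p(\xi);S_k\le\eps]$, a positive constant by \eqref{eq:standing}. So \eqref{eq:resample} and \eqref{eq:product} give $\QQ_n(U_{n,k}>\eps)=O(n^{-k})$. This holds for every $k$, and $U_{n,k}\le U_{n,k+1}$, so the bound improves to $o(n^{-k})$. Since $\xi_1$ and $R_n$ are at most $U_{n,1}$,
\[
\QQ_n(M_n>\eps)\le(n+1)\,\QQ_n(U_{n,1}>\eps)\to0 .
\]

\noindent(ii) By \eqref{eq:rv}, the $\PP$-law of $\xi/u$ given $\max_{i\le k}\xi_i\le u$ converges weakly, as $u\downarrow0$, to the law with density $\alpha^kp^{\alpha-1}$ on $[0,1]^k$. Under this limit, the simplex $\Delta=\{x\ge0:\sum x_i\le1\}$ has positive mass and a null boundary. Therefore
\[
\frac{\bar g(u)}{u^k}\to\frac{\int_\Delta g\,p^{\alpha-1}\,dx}{\int_\Delta p^{\alpha-1}\,dx}=c\,\EE g(\gamma),
\]
where $c>0$ depends only on $k$ and $\alpha$. The equality holds because $g\,p^{\alpha-1}$ is homogeneous of degree $k\alpha$, so that
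\[
\int_{(0,\infty)^k}g\,p^{\alpha-1}e^{-\alpha\sum x_i}\,dx
=\int_\Delta g\,p^{\alpha-1}\,dx\ \int_0^\infty e^{-\alpha r}\,d(r^{k\alpha+k}).
\]

Given $\delta>0$, choose $\eps$ such that $|\bar g(u)-c\,\EE g(\gamma)u^k|\le\delta u^k$ for $u\le\eps$. Since $\bar g$ is bounded on $(0,1]$, part (i) and \eqref{eq:resample} give
\[
\big|\EE_ng(\xi)-c\,\EE g(\gamma)\,\EE_nU^k\big|\le\delta\,\EE_nU^k+o(n^{-k}).
\]
Take $g=p$ and $\delta=c/2$. As $\EE p(\gamma)=1$, \eqref{eq:product} shows that $\EE_nU^k=O(n^{-k})$. Since $\delta$ is arbitrary, comparing a general $g$ with $p$ now yields
\[
\EE_ng(\xi)=\EE g(\gamma)\,\EE_np(\xi)+o(n^{-k}).
\]
Finally, $\EE_nS_n^k\to1$ by part (i). The $O(n^{k-1})$ terms discarded in \eqref{eq:product} each have expectation at most $\EE_nU^k=O(n^{-k})$. Hence $n^k\EE_np(\xi)\to1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lln}]
Put $y_i=\xi_i-S_n/n$, so that $\sum_{i\le n}y_i=0$ and $\sum_{i\le n}y_i^2\le V_n$. Given the unordered values of $\xi_1,\dots,\xi_n$, the variables $y_1,\dots,y_j$ are a sample without replacement. By (F1),
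\[
\EE_n\Big(\sum_{i\le j}y_i\Big)^4
\le\EE_n\Big[\frac jn\sum_{i\le n}y_i^4+\frac{3j(j-1)}{n^2}\Big(\sum_{i\le n}y_i^2\Big)^2\Big]\le4\,\EE_nV_n^2 .
\]
With $j=\lfloor nt\rfloor$ we have $X_n(t)=\sum_{i\le j}y_i-jR_n/n$, so $\EE_nX_n(t)^4\le32\,\EE_n[V_n^2+M_n^4]$. Since $S_j$ increases with $j$, for every integer $r\ge1$,
\[
\|X_n\|\le\max_{0\le l\le r}|X_n(l/r)|+1/r+2/n .
\]
Fix $r>4/\eps$. For large $n$, Markov's inequality gives
\[
\QQ_n(\|X_n\|+M_n>\eps)\le C_\eps\,\EE_n[V_n^2+M_n^4].
\]
The right side tends to zero by Lemma~\ref{lem:key}(i), because $V_n\le M_n\le1$. If $F\in\RV_\alpha$, it is $O(n^{-2})$ by \eqref{eq:moments}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
By \eqref{eq:moments}, $\sn M_n\to0$ and $nV_n\to1+1/\alpha$ in probability. The exchangeable variables $x_{ni}=\sn(\xi_i-1/n)$ therefore satisfy, in probability,
\begin{gather*}
\sum_ix_{ni}=-\sn R_n\to0,\qquad \max_i|x_{ni}|\le\sn M_n+n^{-1/2}\to0,\\
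\sum_ix_{ni}^2=nV_n-2S_n+1\to1/\alpha .
\end{gather*}
Now apply (F2).
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Sharpness of the Hypothesis}\label{sec:sharp}

\subsection{The Strong Law}

Under the assumptions of \cite{HJW17}, convergence in probability cannot be upgraded to almost sure convergence.

\begin{proposition}\label{prop:lacunary}
There is an $F$ satisfying \eqref{eq:standing}, with a density and bounded support, such that $\bar\PP$-a.s.\ $\bar A_n(1/4)\ge1/2$ for infinitely many $n$.
\end{proposition}

\begin{proof}
Let $d_1=1$ and $d_{j+1}=4^{d_j+2}$. Let $F$ be the mixture, with weights $2^{-j}$, of the uniform laws on $[1/d_j,2/d_j]$. Fix $j$, and call $\xi_i$ \emph{long} if $\xi_i\ge1/d_j$. Otherwise $\xi_i\le2/d_{j+1}$.

Let $n=2h$ with $4^{d_j}<h\le2\cdot4^{d_j}$. On $\cA_n$, the number $l$ of long variables among $\xi_1,\dots,\xi_n$ satisfies $l\le d_j\le h/2$. By exchangeability, given $l$, the probability that none of $\xi_1,\dots,\xi_h$ is long equals
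\[
\prod_{i=0}^{l-1}\frac{h-i}{2h-i}\ge4^{-d_j}.
\]
On that event $S_h\le2h/d_{j+1}\le1/4$, so $\bar A_n(1/4)\ge1/2$. There are $4^{d_j}$ choices of $h$ for each $j$, and these ranges are disjoint. Thus $\sum_n\PP_n(\bar A_n(1/4)\ge1/2)=\infty$, and the second Borel--Cantelli lemma applies under $\bar\PP$.
\end{proof}

\subsection{The Bridge Limit}

Here we use two more published results.
\begin{enumerate}
\item[(F4)] \emph{Converse of} (F2) \cite[Theorem 2.2]{Ka73}. If the rows are exchangeable and $\sum_{i\le n\cdot}x_{ni}\Rightarrow\sigma W^0$, then \eqref{eq:exch} holds in probability.

\item[(F5)] \emph{Karamata's Tauberian theorem} \cite[Theorem 1.7.1$'$]{BGT}. Let $L(\lambda)=\EE e^{-\lambda\xi_1}$ and $\alpha\in[0,\infty)$. If $L(x\lambda)/L(\lambda)\to x^{-\alpha}$ as $\lambda\to\infty$ for all $x>0$, then $F(u)\sim L(1/u)/\Gamma(1+\alpha)$ as $u\downarrow0$.
\end{enumerate}

\begin{theorem}\label{thm:converse}
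Assume \eqref{eq:standing}. If $\sn(\bar A_n-\id)\Rightarrow-\sigma W^0$ under $\bar\PP$ for some $\sigma\in(0,\infty)$, then $F\in\RV_{1/\sigma^2}$.
\end{theorem}

\begin{proof}
Let $Z_n=\sn(\bar A_n-\id)$. Since $\bar A_n(S_j)=j/n$ for $j\le n$, we have $\sn X_n(t)=-Z_n(S_{\lfloor nt\rfloor})$. Proposition~\ref{prop:lln} and (F3) give $\sn X_n\Rightarrow\sigma W^0$. By (F4), in $\QQ_n$-probability,
\begin{equation}\label{eq:hyp}
S_n\to1,\qquad\sn\max_{i\le n}\xi_i\to0,\qquad nV_n\to1+\sigma^2 .
\end{equation}

For $\lambda>0$, let $\PP^\lambda$ make the $\xi_i$ i.i.d.\ with law $e^{-\lambda x}F(dx)/L(\lambda)$. Their mean is $m(\lambda)=-L'(\lambda)/L(\lambda)$, which tends to zero as $\lambda\to\infty$ by \eqref{eq:standing}. Define
\[
a(\lambda)=\lambda m(\lambda),\qquad a^*(\lambda)=\sup_{0<u\le\lambda}a(u),\qquad Y_i=\xi_i/m(\lambda).
\]
The function $a$ is smooth and positive, with $a(0+)=0$. We will show that $a(\lambda)\to1/\sigma^2$. Suppressing the argument $\lambda$, we have
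\begin{gather}
\lambda a'=a-a^2\Var^\lambda Y_1,\label{eq:ode}\\
\EE^\lambda e^{raY_1}=\frac{L((1-r)\lambda)}{L(\lambda)}
=\exp\int_{(1-r)\lambda}^\lambda\frac{a(u)}u\,du\le(1-r)^{-a^*}\qquad(0<r<1).\label{eq:mgf}
\end{gather}

\emph{Step 1: change of measure.} Let $\lambda\to\infty$ along a sequence on which $a$ is bounded away from zero and $\Var^\lambda Y_1\le B^2$ for some constant $B$. Put $N=1/m$ and $n=\lfloor N-2B\sqrt N\rfloor$, so that $n\sim N\to\infty$. By Chebyshev's inequality, with $\PP^\lambda$-probability at least $3/4$,
\[
0\le\lambda R_n=a\Big(N-\sum_{i\le n}Y_i\Big)\le a(4B\sqrt N+1).
\]
On events determined by $\xi_1,\dots,\xi_n$, the density of $\QQ_n$ with respect to $\PP^\lambda$ is proportional to $e^{-\lambda R_n}\mathbf 1\{R_n\ge0\}$. Hence, on such events and for a constant $C$,
\begin{equation}\label{eq:dom}
\QQ_n\le2e^{Ca\sn}\,\PP^\lambda .
\end{equation}

By \eqref{eq:hyp}, $n^{-1}\sum_{i\le n}Y_i\to1$ and $n^{-1}\sum_{i\le n}Y_i^2\to1+\sigma^2$ in $\QQ_n$-probability. There are also positive numbers $\eta=\eta(\lambda)\to0$ such that $\QQ_n(\max_{i\le n}Y_i>\eta\sn)\to0$. Fix $K>1$ and $s\in(0,1/2)$, and set
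\[
h(y)=(y-K)_+^2\mathbf 1\{y\le\eta\sn\},\qquad
\theta=\frac{sa}{\eta\sn},\qquad
b=\frac{e^{-2saK}(1-2s)^{-a^*}}{(sa)^2}.
\]
Since $x^2\le e^x$ for $x\ge0$, \eqref{eq:mgf} gives
\begin{equation}\label{eq:tail}
\EE^\lambda\big[(Y_1-K)_+^2e^{sa(Y_1-K)}\big]\le b .
\end{equation}
Now $\theta h(y)\le sa(y-K)_+$ and $e^x\le1+xe^x$, so $\EE^\lambda e^{\theta h(Y_1)}\le1+\theta b\le e^{\theta b}$. Markov's inequality and \eqref{eq:dom} give, for every $\eps>0$,
\[
\QQ_n\Big(\frac1n\sum_{i\le n}h(Y_i)>b+\eps\Big)\le2\exp\big\{a\sn\,(C-s\eps/\eta)\big\}\to0 .
\]
By the choice of $\eta$, this probability still tends to zero with $(Y_i-K)_+^2$ in place of $h(Y_i)$. Put $D_K=(n^{-1}\sum_{i\le n}(Y_i\wedge K)^2)^{1/2}$. Minkowski's inequality yields
\begin{equation}\label{eq:DK}
\QQ_n\big(|D_K-\sqrt{1+\sigma^2}|>\sqrt b+\eps\big)\to0\quad\text{for every }\eps>0 .
\end{equation}

\emph{Step 2: $a$ is bounded.} If not, take $\lambda\to\infty$ along the points where $a$ first reaches $1,2,3,\ldots$. There $a=a^*$ and $a'\ge0$. So $\Var^\lambda Y_1\le1/a$ by \eqref{eq:ode}, and Step 1 applies. Choose $1<K<1+\sigma^2$, and then $s$ so small that $e^{-2sK}<1-2s$. Then $b\to0$, and \eqref{eq:DK} gives $D_K^2\to1+\sigma^2$ in probability. But $D_K^2\le Kn^{-1}\sum_{i\le n}Y_i\to K$, a contradiction.

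\emph{Step 3: $a$ converges.} Let $\lambda\to\infty$ along any sequence on which $a$ is bounded away from zero. By Step 2 and \eqref{eq:mgf}, $\Var^\lambda Y_1$ is bounded, so Step 1 applies. Take $s=1/4$. Along the sequence we have $b\le b_K$, for constants $b_K$ that tend to zero as $K\to\infty$. Hoeffding's inequality for bounded independent variables gives
\[
\PP^\lambda\big(|D_K^2-\EE^\lambda(Y_1\wedge K)^2|>\eps\big)\le2e^{-2n\eps^2/K^4}.
\]
By \eqref{eq:dom}, the $\QQ_n$-probability of this event also tends to zero. Combining this with \eqref{eq:tail}, \eqref{eq:DK} and Minkowski's inequality, we get
\[
\limsup\Big|(\EE^\lambda Y_1^2)^{1/2}-\sqrt{1+\sigma^2}\Big|\le2\sqrt{b_K}.
\]
Letting $K\to\infty$ shows that $\Var^\lambda Y_1\to\sigma^2$. Along every such sequence, \eqref{eq:ode} therefore reads
\[
\lambda a'=a(1-\sigma^2a)+o(1).
\]
For each $\beta>0$ other than $1/\sigma^2$, it follows that $a'$ has the same nonzero sign at all large solutions of $a(\lambda)=\beta$. No such $\beta$ can lie strictly between $\liminf a$ and $\limsup a$. Hence $a$ has a limit $\alpha\in[0,\infty)$. If $\alpha>0$, then $da/d\log\lambda\to\alpha(1-\sigma^2\alpha)$, and boundedness of $a$ forces $\alpha=1/\sigma^2$.

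Since $a=-d\log L/d\log\lambda$, we have $L(x\lambda)/L(\lambda)\to x^{-\alpha}$. By (F5), \eqref{eq:rv} holds with this $\alpha$.

\emph{Step 4: $\alpha\neq0$.} Suppose $\alpha=0$, and fix $K>2(1+\sigma^2)$. Under $\QQ_n$, the law of $\xi_1$ has the nonincreasing density $x\mapsto\PP(S_{n-1}\le1-x)/\PP(S_n\le1)$ with respect to $F$. For $I_n=(1/(2n),K/n]$, this implies
\[
\QQ_n(\xi_1\in I_n)\le\frac{F(K/n)-F(1/(2n))}{F(1/(2n))}\to0 .
\]
Splitting the summands of $S_n$ according to size gives
\[
S_n\le\frac12+\frac Kn\,\#\{i\le n:\xi_i\in I_n\}+\frac{nV_n}K .
\]
The right side converges in probability to $1/2+(1+\sigma^2)/K<1$, contrary to \eqref{eq:hyp}.
\end{proof}

\section{An Application to the Transient Workload}\label{sec:workload}

Consider the single server queue of \cite[Section 5]{HJW17}. Job $i$ requires service time $\nu_i/n$. The $\nu_i$ are nonnegative and i.i.d., with mean one and finite variance $\tau^2$, and are independent of the arrivals. The workload process, indexed by the fraction of jobs that have arrived, is $\Phi(\Gamma_n)$, where
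\[
\Gamma_n(t)=\sum_{i\le nt}\Big(\frac{\nu_i}n-\xi_i\Big),\qquad
\Phi(x)(t)=x(t)+\sup_{s\le t}(-x(s))_+ .
\]

\begin{proposition}
If $F\in\RV_\alpha$, then conditioned on $\cA_n$,
\[
\sn\,\Phi(\Gamma_n)\Rightarrow\Phi\big(\tau W-\alpha^{-1/2}W^0\big),
\]
where $W$ is a standard Brownian motion independent of $W^0$.
\end{proposition}

\begin{proof}
We have $\sn\,\Gamma_n(t)=n^{-1/2}\sum_{i\le nt}(\nu_i-1)-\sn X_n(t)$, and the two terms are independent. They converge by Donsker's theorem and by Proposition~\ref{prop:clt} with Lemma~\ref{lem:cond}. The map $\Phi$ is positively homogeneous and Lipschitz in the uniform norm, so the continuous mapping theorem applies.
\end{proof}

\subsection{Comparison with the heavy-traffic approximation}

In the usual heavy-traffic limit, arrival variability enters through the squared coefficient of variation of $F$. After conditioning, that parameter is replaced by $1/\alpha$, which depends only on $F$ near zero. The two agree for gamma laws, but not in general. For the uniform law on $[0,1]$ they are $1/3$ and $1$, respectively.

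\end{document}
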